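# An Order Barrier for Set-Valued Methods and the Minimum Time Function of Bilinear Systems with Convex Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear control systems, set-valued methods of high order can make up for a lack of regularity of the minimum time function. We show that this fails for bilinear systems, even when the reachable sets are convex. We consider all one-step methods whose step is *tame*, i.e., definable in an o-minimal structure. They include Runge–Kutta methods with any number of stages and any semialgebraic selection strategy. For time-invariant linear systems with a semialgebraic control set, tame methods of every order exist.

We construct a bilinear system in $\mathbb R^5$ with convex, compact, semialgebraic target and control set. On a fixed time interval its reachable sets are convex and strictly expanding, and its minimum time function is $C^{1,1}$ outside the target. With the error measured at all grid times, no consistent, stable, tame one-step method has order higher than two for this system, whatever grids are used. Heun's method attains order two. For tame methods that generate exact trajectories, the barrier already holds at the end time. For each integer $p\ge3$ we also obtain a system with an ellipsoidal target and a $C^{p-1,1}$ minimum time function for which order $p$ cannot be exceeded in the same sense.

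## 1. Introduction

The set-valued Euler method approximates reachable sets with order one [7]. Order two is available for strongly convex and for linear differential inclusions [14, 15]. In general it cannot be exceeded by Runge–Kutta methods with piecewise constant or independently chosen controls [15].

That barrier concerns particular ways of selecting the controls, and better selections have been studied for a long time [1, 6]. For linear systems, matching moments of the control gives any order [11]. For control-affine systems, Grüne and Kloeden [12] obtain any order provided that the set of iterated integrals of the admissible controls is available.

Baier and Le [2] use set-valued methods to construct the minimum time function of a linear system from its convex, strictly expanding reachable sets. They observe that a higher order of the method compensates for mere Hölder continuity of this function. They test the approach successfully on a bilinear system with convex reachable sets, and they leave the nonlinear theory open. This raises the following question.

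> If the reachable sets of a bilinear system are convex and strictly expanding, can a suitable selection strategy, or any other finitely described step, give arbitrarily high order?

We prove that the answer is no, and that order two can be the exact limit. We take "finitely described" to mean definable in an o-minimal structure, and we call such methods tame. A tame step may use polynomial inequalities, analytic functions on compact boxes, exponentials, logarithms, and exact optimization over a fixed number of real variables. It may be designed for the given system and tuned at every grid point.

The main result is Theorem 3.3. It provides one system for which every consistent tame step has an error of at least $ch^2$. This holds at every time of the interval, even if the step starts from the exact reachable set. Consequently no choice of the grid helps a stable method. The theorem also gives arbitrarily smooth examples, each with a finite barrier.

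The closest lower bounds known to us concern prescribed families of controls; see [15] and the counterexample for two-parameter inputs in [17]. Reachable sets that are not subanalytic [13] and optimal syntheses with fractal structure [16] are also known. Such irregularity does not by itself give a barrier at order two. Here we produce infinitely many oscillations at the scale $h^2$, which have to be created anew in every step, and we keep the reachable sets convex.

The construction has three ingredients.

- A Hamilton–Jacobi equation rotates a small bump through an unbounded angle.
- We place this rotation in a cone, so that it occurs at all scales. Optimal trajectories near the vertex cross the cone within one step.
- A one-sided Taylor estimate lets us realize the singular Hamiltonian by a compact set of matrices.

Section 2 fixes the notation. Section 3 describes the methods and states the error estimates. The system is constructed in Section 4, and the estimates are proved in Section 5. Section 6 discusses the scope of the result.

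## 2. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B_1(0)$ for the closed unit ball, and $\operatorname{co}$ for the convex hull. For nonempty bounded sets, $\mathrm d_H$ is the Hausdorff distance and $\delta^*(l,X)=\sup_{x\in X}\langle l,x\rangle$ is the support function. The class $C^{j,1}$ consists of the functions with Lipschitz $j$-th derivatives. Taylor remainders are denoted by
$$f[z^0,z]:=f(z)-f(z^0)-\langle\nabla f(z^0),z-z^0\rangle .$$

Consider a system $\dot x=f(x,u)$ with measurable controls $u(t)\in U$ and a target $\mathcal S\subset\mathbb R^n$. Let $\mathcal R(t)$ be the set of initial points that can be steered to $\mathcal S$ at time $t$. The minimum time function is $T(x)=\inf\{t\ge0: x\in\mathcal R(t)\}$. The time-reversed system carries $\mathcal R(t)$ onto $\mathcal R(t+h)$ in time $h$.

Apart from Proposition 3.2, we deal with bilinear systems. Taking the matrix entries as controls, we write them as
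$$\dot x(t)=A(t)x(t),\qquad A(t)\in U\subset\mathbb R^{n\times n}.\tag{2.1}$$
If $U$ is convex and compact and $\mathcal S$ is compact, then $\mathcal R(t)$ is compact. Our examples satisfy the following counterpart of the hypotheses in [2].

**Assumptions 2.1.**

1. $U$ and $\mathcal S$ are nonempty, convex, compact and semialgebraic.
2. $\mathcal R(t)$ is convex for $0\le t\le2t_f$.
3. $\mathcal R(t)\subset\operatorname{int}\mathcal R(t')$ for $0\le t<t'\le2t_f$.

Computations take place on $[0,t_f]$. The longer interval lets us evaluate $T$ on discrete sets that overshoot.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^j$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A set described by a first-order formula in definable sets is again definable. We use the following facts.

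- **(O1)** If $X\subset\mathbb R^j\times\mathbb R$ is definable, the number of connected components of $\{\rho:(a,\rho)\in X\}$ is bounded independently of $a$ [8, Chap. 3].
- **(O2)** The structure $\mathbb R_{\rm an,exp}$, generated by $\exp$ and the restrictions of analytic functions to compact boxes, is o-minimal [9].
- **(O3)** If $g$ is continuous and semialgebraic, then $a\mapsto\int_0^1g(a,\tau)\,d\tau$ is definable in $\mathbb R_{\rm an,exp}$ [4, 5].

## 3. Approximation of the minimum time function

### 3.1. Set-valued one-step methods

Fix a closed ball $\Omega$ containing all exact and discrete reachable sets under consideration.

**Definition 3.1.** A *one-step method* is a family of set-valued maps $\Psi_{h,\omega}:\Omega\rightrightarrows\mathbb R^n$ with nonempty images. Here $h>0$ is the step size and $\omega$ is a parameter of fixed finite dimension. We put $\Psi_{h,\omega}(X)=\bigcup_{x\in X}\Psi_{h,\omega}(x)$. The method is called

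- *tame* if $\{(h,\omega,x,x'):x'\in\Psi_{h,\omega}(x)\}$ is definable in some o-minimal structure;
- *consistent* if $\Psi_{h,\omega}(x)\subset x-hf(x,U)+o(h)B_1(0)$, uniformly in $x$ and $\omega$;
- *stable* if $\mathrm d_H(\Psi_{h,\omega}(x),\Psi_{h,\omega}(\tilde x))\le L\|x-\tilde x\|$ with a fixed constant $L$;
- *inner* if every point of $\Psi_{h,\omega}(x)$ is reached from $x$ in time $h$ by the time-reversed system.

Inner methods are consistent. So is every method whose local error, starting from a single point, is uniformly $o(h)$.

On a grid $0=t_0<\dots<t_K=t_f$ with steps $h_i=t_{i+1}-t_i$, the discrete reachable sets are
$$\mathcal R_0=\mathcal S,\qquad \mathcal R_{i+1}=\Psi_{h_i,\omega_i}(\mathcal R_i).\tag{3.1}$$
The grid and the parameters $\omega_i$ may be chosen with full knowledge of the exact solution.

For (2.1), the following methods are tame, consistent and stable.

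**(I)** Runge–Kutta methods with nonnegative weights of sum one and sufficiently small steps. The tuple of stage controls may range over any nonempty definable subset of $U\times\dots\times U$. An example is Heun's method with constant selections,
$$\Psi_h(x)=\{(I-hA+\tfrac12h^2A^2)x: A\in U\}.\tag{3.2}$$

**(II)** Exact integration of all $U$-valued piecewise polynomial controls with bounded degree and a bounded number of free switching times per step. These methods are inner.

**(III)** Compositions of a fixed number of steps of tame, consistent and stable methods.

For linear systems, tameness puts no limit on the order. The method in the next proof is the moment construction underlying [11, 12].

**Proposition 3.2.** *Let $f(x,u)=Ax+Bu$, and let $U$ be convex, compact and semialgebraic. For every $p\in\mathbb N$ there is a tame, consistent and stable method with $\max_i\mathrm d_H(\mathcal R_i,\mathcal R(t_i))\le C\max_ih_i^p$.*

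*Proof.* Let $U_p$ be the set of moment vectors $(m_j)_{j<p}$, where $m_j=\int_0^1\tau^ju(\tau)\,d\tau$ and $u$ is an admissible control. It is convex and compact, with support function
$$(l_j)_{j<p}\mapsto\int_0^1\delta^*\Big(\sum_j\tau^jl_j,U\Big)d\tau .$$
By (O3), $U_p$ is definable. Put
$$\Psi_h(x)=\Big\{\sum_{j\le p}\frac{(-hA)^j}{j!}x-h\sum_{j<p}\frac{(-hA)^j}{j!}Bm_j:\ (m_j)\in U_p\Big\}.$$
By variation of constants, the local error is $O(h^{p+1})$. The Lipschitz constant is $1+O(h)$, and the estimate follows by summation. ∎

### 3.2. Error estimates for the reachable sets

**Theorem 3.3.** *Let $p\ge2$ be an integer. There are a system (2.1) in $\mathbb R^5$, a target $\mathcal S$ and a time $t_f>0$ with the following properties.*

**(i)** *Assumptions 2.1 hold. The function $T$ is Lipschitz on $\mathcal R(2t_f)$ and of class $C^{p-1,1}$ on $\mathcal R(2t_f)\setminus\operatorname{int}\mathcal S$. If $p\ge3$, the target is an ellipsoid.*

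**(ii)** *For every tame and consistent method there are $c,\bar h>0$ such that*
$$\mathrm d_H\big(\operatorname{co}\Psi_{h,\omega}(\mathcal R(t)),\,\mathcal R(t+h)\big)\ge ch^p\tag{3.3}$$
*for all $\omega$, all $h\le\bar h$ and all $t\in[0,t_f-h]$.*

**(iii)** *For every tame inner method there are $c,\bar h>0$ such that, on every grid with $h:=\max_ih_i\le\bar h$, the sets (3.1) satisfy*
$$\mathrm d_H(\operatorname{co}\mathcal R_K,\mathcal R(t_f))\ge ch^p.$$

**(iv)** *If $p=2$, Heun's method (3.2) satisfies $\max_i\mathrm d_H(\mathcal R_i,\mathcal R(t_i))\le C\max_ih_i^2$.*

Taking convex hulls does not increase Hausdorff distances. Hence the lower bounds also hold without "co". The proof is given in Sections 4 and 5.

The theorem shows that the set required in [12] may have no tame description, already for double integrals.

**Corollary 3.4.** *Let $U$ be the control set of Theorem 3.3 for $p=2$. Then the set*
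$$\Big\{\Big(\int_0^1u(\tau)\,d\tau,\ \int_0^1\!\!\int_0^\tau u(\tau)\otimes u(\tau')\,d\tau'd\tau\Big):\ u:[0,1]\to U\text{ measurable}\Big\}$$
*is not definable in any o-minimal structure.*

*Proof.* Otherwise the Peano–Baker series of the time-reversed system, truncated after the double integral, would define a tame and consistent method. Its local error is $O(h^3)$, contrary to (3.3). ∎

### 3.3. Error estimate for the minimum time function

The algorithm in [2] also discretizes in space, takes convex hulls, and assigns the value $t_i$ to the boundary of the $i$-th set. We therefore allow a defect in (3.1).

**Corollary 3.5.** *Take the system of Theorem 3.3 and a tame, consistent and stable method, with $c,\bar h$ as in (3.3). Consider any grid with $h:=\max_ih_i\le\bar h$, and sets $\mathcal R_0=\mathcal S,\mathcal R_1,\dots,\mathcal R_K$ with*
$$\mathrm d_H\big(\operatorname{co}\mathcal R_{i+1},\operatorname{co}\Psi_{h_i,\omega_i}(\mathcal R_i)\big)\le\tfrac c2h^p .$$
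*Then*
$$\max_i\mathrm d_H(\mathcal R_i,\mathcal R(t_i))\ge\frac{c}{2(L+1)}h^p .$$
*Suppose in addition that the $\mathcal R_i$ are convex and compact and contain $\mathcal S$. Then every function $T_h$ with $T_h=t_i$ on $\partial\mathcal R_i$ satisfies*
$$\sup|T-T_h|\ge c'h^p\ge c'(t_f/K)^p,$$
*where $c'>0$ does not depend on the grid.*

*Proof.* Put $E_i=\mathrm d_H(\mathcal R_i,\mathcal R(t_i))$ and choose $i$ with $h_i=h$. By (3.3), stability and the triangle inequality,
$$ch^p\le LE_i+\tfrac c2h^p+E_{i+1}.$$
This proves the first estimate.

For the second, we may assume that $E:=\sup|T-T_h|\le t_f$. A point $x\in\partial\mathcal R_i$ does not belong to $\operatorname{int}\mathcal S$, so it lies on $\partial\mathcal R(T(x))$. By formula (4.12) below, the radial function of $\mathcal R(t)$ about $0\in\operatorname{int}\mathcal S$ is Lipschitz in $t$. Thus the radial functions of $\mathcal R_i$ and $\mathcal R(t_i)$ differ by at most $CE$, and $E_i\le CE$. ∎

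## 4. Construction of the control system

Fix $p\ge2$, and put $k=\min\{p,3\}$ and $\nu=2p+8$. Points of $\mathbb R^4$ are written as
$$z=(z_1,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^2,\qquad r=\|(s,y)\|.$$
Let $e_1=(1,0,0,0)$ and $y^\perp=(-y_2,y_1)$. We identify $b\in\mathbb R^2$ with $(0,0,b)$. The oscillations will be generated in the cone
$$\mathcal C=\{z:\ |z_1|\le\tfrac34s,\ \|y\|\le s\}.$$

We first choose $\varepsilon>0$ small, and then $\mu>0$ small depending on $\varepsilon$. We set $t_f=\varepsilon/8$. In this section, $c$ and $C$ denote positive constants independent of $\varepsilon$ and $\mu$, while $C_\varepsilon$ may depend on $\varepsilon$.

### 4.1. An oscillating solution of a Hamilton–Jacobi equation

For $(\zeta,v)\in\mathbb R\times\mathbb R^2$ define
$$\eta(\zeta,v)=\big(1-100(\zeta+\tfrac12)^2-\|v\|^2\big)_+^{p+4},\qquad \sigma(\zeta,v)=v_1\,\eta(\zeta-\tfrac3{10},v).$$
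Both functions vanish for $\|v\|\ge1$. In $\zeta$, they are supported in $[-0.6,-0.4]$ and $[-0.3,-0.1]$, respectively. For $s>0$ put
$$\eta(z)=\eta(z_1/s,y/s),\qquad F_0(z)=s^{p-1}\|y/s\|^\nu\sigma(z_1/s,y/s),$$
and extend both by zero to $s\le0$. They are supported in $\mathcal C$ and are of class $C^{p+3}$ away from the origin.

Let $\chi$ be a semialgebraic $C^{p+1}$ cutoff with $\chi(s)=1$ for $s\le\varepsilon/16$ and $\chi(s)=0$ for $s\ge\varepsilon/8$. For $q\in\mathbb R^2$ define
$$F(z)=\mu\chi(s)F_0(z),\qquad H(z,q)=\eta(z)^2\Big(\varepsilon\frac{\langle y^\perp,q\rangle}{\|y\|}-s^{3-k}\frac{\|q\|^2}{\|y\|^2}\Big).$$
We evaluate $H$ at *admissible* pairs $(z,q)$, which means that
$$q=0,\qquad\text{or}\qquad 0<\|y\|\le s\ \text{ and }\ s^{3-k}\|q\|\le\varepsilon\|y\|^2 .$$
We set $H(z,0)=0$ also when $y=0$.

**Lemma 4.1.** *For sufficiently small $\mu$ there is a solution $V\in C^{p-1,1}([0,2t_f]\times\mathbb R^4)$ of*
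$$V_t=\partial_{z_1}V+H(z,\nabla_yV)+F(z),\qquad V(0,\cdot)=0,\tag{4.1}$$
*with the following properties.*

**(a)** *$V(t,z)=0$ unless $z_1<0$, $\|y\|<s$ and $\|z\|\le\varepsilon/2$.*

**(b)** *All pairs $(z,\nabla_yV(t,z))$ are admissible. For $s>0$, $V$ is of class $C^{p+1}$, and $\|D^jV\|\le C_\varepsilon\mu s^{p-j}$ for $j\le p+1$.*

**(c)** *There are numbers $1>\rho_1>\rho_2>\dots>0$ and $c_j>0$ such that*
$$(-1)^jV\big(t,\,s(-1,1,\rho_j,0)\big)\ge c_js^p\qquad\text{for }0<s\le\min\{t,\varepsilon/16\}.$$

*Proof.* For small $m$ we first solve
$$-Y_\zeta=\eta^2\Big(\varepsilon\frac{\langle v^\perp,\nabla_vY\rangle}{\|v\|}-m\frac{\|\nabla_vY\|^2}{\|v\|^2}\Big)+\|v\|^\nu\sigma,\qquad Y|_{\zeta=\zeta'}=0,\tag{4.2}$$
for a function $Y(\zeta,\zeta',v,m)$. Write $\rho=\|v\|$ and
$$\theta(\zeta,\rho)=\frac\varepsilon\rho\int_\zeta^0\eta(\tau,v)^2\,d\tau .$$
Let $\tilde v$ be the vector $v$ rotated by the angle $\theta$, and substitute $Y=\rho^\nu Z(\zeta,\zeta',\tilde v,m)$. The rotation cancels the transport term in (4.2), and $\theta=0$ on the support of $\sigma$. In polar coordinates one obtains
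$$-Z_\zeta=\sigma(\zeta,\tilde v)-m\eta^2\rho^{\nu-4}\Big[\big(\nu Z+\langle\tilde v,\nabla Z\rangle+\rho\theta_\rho\langle\tilde v^\perp,\nabla Z\rangle\big)^2+\langle\tilde v^\perp,\nabla Z\rangle^2\Big].\tag{4.3}$$
The function $\rho^2\theta_\rho$ is of class $C^{p+2}$ in $(\zeta,\tilde v)$, and so are $\rho^{\nu-4}$, $\rho^{\nu-5}$ and $\rho^{\nu-6}$. Hence the right-hand side of (4.3) is $C^{p+2}$ in all its arguments. It vanishes for $\rho\ge1$ and for $\zeta\notin[-0.6,-0.1]$.

We apply the method of characteristics [10, Sec. 3.2]. For $m=0$, the characteristics with zero data exist on $[-1,0]$, and their $\tilde v$-components are constant. For small $|m|$ they therefore still exist on $[-1,0]$. Their projections to the $\tilde v$-plane are $C^1$-close to the identity, and hence are diffeomorphisms.

This gives a solution $Z$ that is jointly $C^{p+1}$ in $(\zeta,\zeta',\tilde v,m)$ and vanishes for $\rho\ge1$. It is unchanged when $\zeta$ or $\zeta'$ is replaced by the nearest point of $[-1,0]$.

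On returning to the variable $v$, each differentiation costs at most a factor $\rho^{-2}$. Thus $Y\in C^{p+1}$ and
$$\|D^jY\|\le C_\varepsilon\rho^{\nu-2j}\qquad(j\le p+1).\tag{4.4}$$
Integration of (4.3) gives, uniformly in $m$,
$$Y(-1,0,(\rho,0),m)=\rho^{\nu+1}\big(\kappa\cos\theta(-1,\rho)+O(\rho)\big),\qquad\kappa=\int\eta(\zeta,0)\,d\zeta>0.\tag{4.5}$$

Now put $m(s)=\mu s^{p-k}\chi(s)$. Define $V=0$ for $s\le0$, and
$$V(t,z)=s^km(s)\,Y\Big(\frac{z_1}s,\frac{z_1+t}s,\frac ys,m(s)\Big)\qquad\text{for }s>0 .$$
Then (4.2) becomes (4.1).

Differentiation with respect to $s$ produces the factors $\zeta$ and $\zeta'$. They multiply derivatives of $Y$ that vanish unless the respective variable lies in $[-1,0]$. Hence (4.4) gives (b) for small $\mu$. The bounds in (b) also give $C^{p-1,1}$ regularity across $s=0$.

If $V(t,z)\ne0$, then $\|y\|<s<\varepsilon/8$ and $-s-t<z_1<0$. This proves (a).

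Finally, $\theta(-1,\rho)\to\infty$ as $\rho\to0$. Choose small numbers $\rho_j$ with $\cos\theta(-1,\rho_j)=(-1)^j$. Then (4.5) gives (c). ∎

### 4.2. A one-sided estimate for the Hamiltonian

When $p=2$, we need a source of convexity at the vertex of $\mathcal C$. Define
$$G(z)=\begin{cases}\dfrac{z_1^3}{6r}+\dfrac{z_1r}2,&|z_1|<r,\\[2mm] \operatorname{sign}(z_1)\Big(\dfrac{z_1^2}2+\dfrac{r^2}6\Big),&|z_1|\ge r.\end{cases}$$
This function is semialgebraic and positively homogeneous of degree two. It is locally $C^{2,1}$ away from the origin, and therefore $C^{1,1}$ on $\mathbb R^4$. Its derivative
$$\phi(z):=\partial_{z_1}G(z)=\max_{|\tau|\le1}\Big(\tau z_1+\frac{1-\tau^2}2\,r\Big)$$
is a norm, and it equals $|z_1|$ where $|z_1|\ge r$.

On the set $\{|z_1|<r\}$, which contains $\mathcal C\setminus\{0\}$, we have $\phi=(z_1^2+r^2)/(2r)$. There the kernel of the Hessian of $\phi$ is exactly the radial line. Writing $\hat z=z/\|z\|$, we obtain for nonzero $z,z^0$
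$$\phi[z^0,z]\ge c\,\|z\|\,\|\hat z-\hat z^0\|^2\qquad\text{if }z\in\mathcal C\text{ or }z^0\in\mathcal C.\tag{4.6}$$
For nearby directions this follows from the Hessian. For other directions the left-hand side is positive, since otherwise $\phi$ would be affine on the segment from $z^0$ to $z$. Compactness then gives a uniform constant.

Conversely, every positively 1-homogeneous function $f$ that is locally $C^{1,1}$ away from the origin satisfies
$$|f[z^0,z]|\le C_f\,\|z\|\,\|\hat z-\hat z^0\|^2.\tag{4.7}$$

Let $(z^0,q^0)$ be admissible with $0<\|z^0\|\le1$. Put
$$(a,b)=(\nabla_zH,\nabla_qH)(z^0,q^0)\quad\text{if }y^0\ne0,\qquad (a,b)=0\quad\text{if }y^0=0 .$$
Then $\|a\|\le C\varepsilon^2$ and $\|b\|\le3\varepsilon$. Both vectors vanish if $z^0\notin\mathcal C$.

**Lemma 4.2.** *For admissible $(z,q)$ let $d=z-z^0$ and*
$$\mathcal E=H(z,q)-H(z^0,q^0)-\langle a,d\rangle-\langle b,q-q^0\rangle .$$
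*If $p\ge3$, then $\mathcal E\le C\varepsilon^2\|d\|^2$. If $p=2$, then $\mathcal E\le C\varepsilon^2\phi[z^0,z]$.*

*Proof.* First let $k=3$. This part does not use $\|z^0\|\le1$. By rescaling $q$ we may assume $\varepsilon=1$. Then $\|q\|\le\|y\|^2$, $|H(z,q)|\le2\|y\|^2$ and $\|a\|\le C\|y^0\|$.

*Case 1: $\|d\|\ge\|y^0\|/2$.* Here $\|y\|,\|y^0\|\le3\|d\|$, so every term of $\mathcal E$ is bounded by $C\|d\|^2$.

*Case 2: $\|d\|<\|y^0\|/2$.* On the segment from $z^0$ to $z$, the norm of the $y$-component is comparable to $\|y^0\|$. By homogeneity, $\|D^j\eta\|\le C\|y^0\|^{-j}$ there for $j\le2$. It follows that $\|D_z^2H(\cdot,q^0)\|\le C$ on this segment, and
$$\|\nabla_qH(z,q^0)-b\|\le C\Big(\frac{\eta(z)\|d\|}{\|y\|}+\frac{\|d\|^2}{\|y\|^2}\Big).$$
Since $H$ is quadratic in $q$ and $\|q-q^0\|\le C\|y\|^2$, we get
$$\mathcal E\le C\|d\|^2+C\|d\|\,\frac{\eta(z)\|q-q^0\|}{\|y\|}-\frac{\eta(z)^2\|q-q^0\|^2}{\|y\|^2}\le C'\|d\|^2 .$$

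Now let $k=2$. Then $H$ is positively 1-homogeneous in $(z,q)$, and admissibility is invariant under this scaling. By Euler's identity,
$$\mathcal E=H(z,q)-\langle a,z\rangle-\langle b,q\rangle,\qquad|\mathcal E|\le C\varepsilon^2\|z\| .$$
If $z=0$, or if neither point lies in $\mathcal C$, then $\mathcal E=0$. In all other cases (4.6) applies. It settles the claim when $\|\hat z-\hat z^0\|$ is bounded below.

For nearby directions, we scale both pairs to the hyperplane $s=1$. There $\|d\|\le C\|\hat z-\hat z^0\|$, and the Hamiltonians for $k=2$ and $k=3$ coincide. The first part and (4.6) finish the proof. ∎

### 4.3. The target and the control set

Write $x=(\xi,\lambda)\in\mathbb R^4\times\mathbb R$, and use the projective coordinate $z=\xi/\lambda$. We put $\|z\|=\infty$ if $\lambda=0$. Compactly supported functions of $z$ are extended by zero to such points. Define
$$N(x)=\big(\lambda^2+\|\xi-\lambda e_1\|^2\big)^{1/2},\qquad M_0x=\tfrac12x+(\lambda e_1,0).$$
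Then $\log N=\log|\lambda|+\psi_0(z)$, where $\psi_0=\frac12\log(1+\|z-e_1\|^2)$. A direct computation gives
$$g_0:=\langle\nabla\log N(x),M_0x\rangle=\tfrac12+\partial_{z_1}\psi_0=\frac{\|\xi\|^2}{2N(x)^2}.$$
As a function of $z$, $g_0$ has Hessian $\frac12I$ at the origin. Fix $r_0\le1$ such that $D^2g_0\ge\frac14I$ for $\|z\|\le r_0$. For $\|z\|\ge r_0$, the function $g_0$ has a positive lower bound.

Let $\chi_0$ be a compactly supported semialgebraic $C^2$ function that equals one for $\|z\|\le1$. Put
$$W_0=\begin{cases}N\cdot(1+\varepsilon\chi_0G),&p=2,\\ N,&p\ge3,\end{cases}\qquad\mathcal S=\{W_0\le1\},\qquad w(t,x)=\log W_0(x)+V(t,z).$$
Define $\psi$ by $\log W_0=\log|\lambda|+\psi(z)$. Its gradient is semialgebraic.

The function $e^{2w(t,\cdot)}$ is even and 2-homogeneous. Near the unit sphere it is $C^{1,1}$-close to $N^2$. For small $\varepsilon$ and $\mu$ we therefore have
$$cI\le D_x^2\,e^{2w(t,x)}\le CI\quad\text{almost everywhere.}\tag{4.8}$$
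In particular, $e^{w(t,\cdot)}$ is a strictly convex norm. For a matrix $M$ set
$$g_M(t,x)=\langle\nabla_xw(t,x),Mx\rangle-w_t(t,x).$$
This function is affine in $M$. It is even and 0-homogeneous in $x$, and locally Lipschitz for $x\neq 0$.

**Proposition 4.3.** *There is a convex, compact, semialgebraic set $\mathcal M\subset\mathbb R^{5\times5}$ such that*
$$\min_{M\in\mathcal M}g_M(t,x)=0\qquad\text{for all }t\in[0,2t_f],\ x\ne0 .$$
*If $z=0$, then $\dot z_1\ge\frac12$ for the velocity $\dot x=Mx$ of every minimizer $M$.*

*Proof.* We use two families of matrices.

*Step 1: base points near the vertex.* Let $(z^0,q^0)$ be admissible with $0<\|z^0\|\le\varepsilon$, and let $a,b$ be as in Subsection 4.2. Put
$$f_b=\partial_{e_1+b}\psi-F,\qquad\alpha=a-\nabla f_b(z^0),\qquad\gamma=H(z^0,q^0)-\langle b,q^0\rangle-f_b(z^0).$$
In the linear coordinates $(\xi',\lambda)$ with $\xi'=\xi-\lambda z^0$, define $M=M(z^0,q^0)$ by
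$$\dot\xi'=\lambda(e_1+b)+\gamma\xi',\qquad\dot\lambda=\gamma\lambda+\langle\alpha,\xi'\rangle .$$
With $d=z-z^0$, this reads
$$\dot\lambda/\lambda=\gamma+\langle\alpha,d\rangle,\qquad\dot z=e_1+b-\langle\alpha,d\rangle d.\tag{4.9}$$
We insert (4.9) and (4.1) into the definition of $g_M$. This gives the identity
$$g_M(t,x)=f_b[z^0,z]-\mathcal E-\langle\alpha,d\rangle\langle\nabla\psi+\nabla_zV,d\rangle,\tag{4.10}$$
where $\mathcal E$ is evaluated at $q=\nabla_yV(t,z)$.

For $\|z\|\le r_0$ we decompose $f_b=g_0-\frac12+f^{(1)}+f^{(2)}$. If $p\ge3$, we take $f^{(1)}=0$ and $f^{(2)}=\partial_b\psi_0-F$. If $p=2$, we take
$$f^{(1)}=\varepsilon\phi+\varepsilon\,\partial_bG-\mu F_0,\qquad f^{(2)}=\partial_b\psi_0-\frac{\varepsilon^2G\,\partial_{e_1+b}G}{1+\varepsilon G}+\mu(1-\chi)F_0 .$$
In both cases $\|f^{(2)}\|_{C^{1,1}}\le C\varepsilon$ once $\mu$ is small. It follows that $\|\alpha\|+|\gamma-\frac12|\le C\varepsilon$, and hence $\|M-M_0\|\le C\varepsilon$.

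Suppose that $p=2$. Recall that $b=0$ unless $z^0\in\mathcal C$, and that $F_0$ is supported in $\mathcal C$. By (4.6), (4.7) and Lemma 4.2,
$$f^{(1)}[z^0,z]-\mathcal E\ge(\varepsilon-C\varepsilon^2-C\mu)\,\phi[z^0,z]\ge\tfrac\varepsilon2\phi[z^0,z].$$
If $p\ge3$, we use $\mathcal E\le C\varepsilon^2\|d\|^2$ instead. In both cases $g_0[z^0,z]\ge\frac18\|d\|^2$, and the remaining terms of (4.10) are bounded by $C\varepsilon\|d\|^2$. Thus, for $\|z\|\le r_0$,
$$g_M(t,x)\ge\tfrac1{16}\|d\|^2+\begin{cases}\frac\varepsilon2\phi[z^0,z],&p=2,\\0,&p\ge3.\end{cases}\tag{4.11}$$
For $\|z\|\ge r_0$ we have $g_M\ge g_0-C\varepsilon>0$.

Let $\mathcal M_1$ be the closure of the set of all $M(z^0,q^0)$. It is compact, and $g_M\ge0$ for $M\in\mathcal M_1$. Its definition does not involve $V$, so it is semialgebraic.

By (4.10), the matrix $M(z,\nabla_yV(t,z))$ gives $g_M(t,x)=0$ whenever $0<\|z\|\le\varepsilon$. At $z=0$, a limit of such matrices does so.

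*Step 2: the other base points.* Here we use rank-one maps, a device familiar from the theory of extremal norms initiated in [3]. Let $\mathcal M_2$ be the compact semialgebraic set of matrices
$$P=I-x^0\,\nabla W_0(x^0)^\top,\qquad W_0(x^0)=1,\quad\|z^0\|\ge\varepsilon .$$
For $W_0(x)=1$,
$$\langle\nabla W_0(x),Px\rangle=1-\langle\nabla W_0(x),x^0\rangle\langle\nabla W_0(x^0),x\rangle\ge0 .$$
Since $W_0$ is a strictly convex norm, equality holds only for $x=\pm x^0$. This expression therefore has a positive lower bound for $\|z\|\le\varepsilon/2$, independent of $\mu$.

By Lemma 4.1(a) and (b), for small $\mu$ we have $g_P\ge0$ everywhere, and $g_P$ has a positive lower bound for $\|z\|\le\varepsilon/2$. Moreover, $Px^0=0$ and $g_P(t,x^0)=0$.

*Step 3.* Put $\mathcal M=\operatorname{co}(\mathcal M_1\cup\mathcal M_2)$. The first assertion follows from Steps 1 and 2. A minimizer at $z=0$ lies in $\operatorname{co}\mathcal M_1$, and (4.9) gives $\dot z_1\ge1-C\varepsilon^3\ge\frac12$. ∎

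*Proof of Theorem 3.3(i).* Let $U=\mathcal M-I$. The term $-I$ does not affect the motion of $z$. Define the *depth* of a point by
$$\Delta(t,x)=t-w(t,x).$$
We claim that
$$\mathcal R(t)=\{0\}\cup\{x\ne0:\ \Delta(t,x)\ge0\},\qquad0\le t\le2t_f.\tag{4.12}$$
Since $\langle\nabla_xw,x\rangle=1$, every nonzero solution of $\dot x=(M(\tau)-I)x$ satisfies
$$\frac d{d\tau}\Delta(t-\tau,x(\tau))=-g_{M(\tau)}(t-\tau,x(\tau))\le0.\tag{4.13}$$
This proves the inclusion "$\subset$".

Conversely, let $\Delta(t,x)\ge0$. Divide $[0,t]$ into steps of length at most $h$. On each step, use a constant matrix with $g_M=0$ at the start of the step. Then $g_M\le Ch$ along the trajectory. By (4.13) and homogeneity, $e^{-Ch}x\in\mathcal R(t)$. Letting $h\to0$ proves (4.12).

Convexity now follows from (4.8). For small $\mu$ we have $\partial_t\Delta\ge\frac12$, so the sets are strictly expanding. Outside $\operatorname{int}\mathcal S$, the value $T(x)$ is the unique zero of $\Delta(\cdot,x)$. Since $\Delta$ is of class $C^{p-1,1}$ there, the implicit function theorem gives the asserted regularity. ∎

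## 5. Proof of the error estimates

The system is now fixed, and constants may depend on it.

### 5.1. The lower bounds

Put $\mathcal S^+=\{x\in\mathcal S:\lambda>0,\ \xi_1>0\}$. By Lemma 4.1(a),
$$\mathcal R(t)\cap\{\lambda>0,\ \xi_1>0\}=e^t\mathcal S^+ .$$
Thus this part of the reachable set is semialgebraic. The next lemma shows that a consistent method uses only this part to compute the boundary near the vertex. All $o$-symbols refer to sequences with $h\to0$, whose index is suppressed.

**Lemma 5.1.** *Let the method be consistent. Suppose that $x\in\mathcal R(t)$ and $x'\in\Psi_{h,\omega}(x)$ satisfy*
$$\lambda(x')>0,\qquad\|z(x')\|\le h/4,\qquad\Delta(t+h,x')=o(h).$$
*Then eventually $x\in e^t\mathcal S^+$.*

*Proof.* By consistency, $x=x'+h(M-I)x'+o(h)$ with some $M\in\mathcal M$. Hence
$$0\le\Delta(t,x)=\Delta(t+h,x')-h\,g_M(t+h,x')+o(h).$$
It follows that $g_M(t+h,x')\to0$. So every accumulation point of the matrices $M$ is a minimizer at $z=0$. Proposition 4.3 gives $z_1(x)\ge-h/4+h/2-o(h)>0$. Also $\lambda(x)>0$ for small $h$. ∎

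We need two consequences of (4.8), both uniform in $t$.

- If $x\in\mathcal R(t)$ and $\langle l,x\rangle\ge\delta^*(l,\mathcal R(t))-\beta$ for a unit vector $l$, then $x$ is within $C\sqrt\beta$ of the supporting point in direction $l$.
- The map from $\partial\mathcal R(t)$ to the outer unit normal is bi-Lipschitz.

The normal $l_*$ at the boundary point with $z=0$ and $\lambda>0$ does not depend on $t$, because $\nabla_zV(t,0)=0$. Hence there is $C_0\ge1$ such that nearby boundary points and their normals satisfy
$$C_0^{-1}\|z\|\le\|l-l_*\|\le C_0\|z\|.\tag{5.1}$$
For a step from $t$ to $t+h$, we put
$$\bar s=\frac h{10C_0^2},\qquad z_\rho=\bar s\,(-1,1,\rho,0)\quad(0\le\rho\le1),\qquad\mathcal K^+=\Psi_{h,\omega}(e^t\mathcal S^+).$$
For a tame method, the sets $\mathcal K^+$ belong to one definable family. Here and below we regard $e^t$ and $e^{t+h}$ as independent real parameters.

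*Proof of Theorem 3.3(ii).* Suppose that the left-hand side of (3.3) is $o(h^p)$ along a sequence $(t,h,\omega)$ with $h\to0$. Let $\Lambda_h$ be the set of unit vectors $l$ with $\|l-l_*\|\le h/(5C_0)$. We first show that
$$\delta^*(l,\mathcal K^+)=\delta^*(l,\mathcal R(t+h))+o(h^p)\quad\text{uniformly for }l\in\Lambda_h.\tag{5.2}$$

The upper estimate follows from $\mathcal K^+\subset\Psi_{h,\omega}(\mathcal R(t))$. For the lower one, take any sequence of directions $l\in\Lambda_h$. Choose $x'\in\Psi_{h,\omega}(\mathcal R(t))$ with
$$\langle l,x'\rangle\ge\delta^*(l,\mathcal R(t+h))-o(h^p).$$
The point $x'$ is within $o(h^p)$ of $\mathcal R(t+h)$. It is therefore within $o(h^{p/2})=o(h)$ of the supporting point in direction $l$. By (5.1), that point has $\|z\|\le h/5$. Lemma 5.1 gives $x'\in\mathcal K^+$, which proves (5.2).

Now define
$$x_\rho=e^{t+h}\frac{(z_\rho,1)}{W_0(z_\rho,1)},\qquad\mathcal I=\big\{\rho\in[0,1]:\ \langle l,x_\rho\rangle\le\delta^*(l,\mathcal K^+)\text{ for all }l\in\Lambda_h\big\}.$$
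The sets $\mathcal I$ belong to one definable family. By (O1), each has at most $J$ components, with $J$ fixed.

By (4.12), we can write $x_\rho=e^{V(t+h,z_\rho)}\bar x_\rho$ with $\bar x_\rho\in\partial\mathcal R(t+h)$. By (5.1), the normal at $\bar x_\rho$ belongs to $\Lambda_h$. The support functions of the sets $\mathcal R(t)$ have a positive lower bound on the unit sphere. Lemma 4.1(c) therefore gives constants $c_j'>0$ with the following properties.

- If $j$ is even, then $\langle l,x_{\rho_j}\rangle\ge\delta^*(l,\mathcal R(t+h))+c_j'h^p$ for the normal $l$ at $\bar x_{\rho_j}$.
- If $j$ is odd, then $\langle l,x_{\rho_j}\rangle\le\delta^*(l,\mathcal R(t+h))-c_j'h^p$ for every unit vector $l$.

By (5.2), eventually $\rho_1,\rho_3,\dots,\rho_{2J+1}$ lie in $\mathcal I$, while $\rho_2,\rho_4,\dots,\rho_{2J}$ do not. Then $\mathcal I$ has more than $J$ components, a contradiction. ∎

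**Remark 5.2.** The same proof applies to a tame, consistent step $\Psi_{h,\omega}(x,l)$ that acts on boundary points together with their outer unit normals. Indeed, $\mathcal R(t)$ and $e^t\mathcal S$ have the same normals where $\lambda,\xi_1>0$. Thus (3.3) also covers tame steps for the state–adjoint system.

*Proof of Theorem 3.3(iii).* Suppose that the error at $t_f$ is $o(h^p)$ along a sequence of grids with $h\to0$. Let $[t,t+h]=[t_i,t_{i+1}]$ be a longest step, and put $\omega=\omega_i$. For $\delta>0$ define
$$\mathcal I=\big\{\rho\in[0,1]:\ \text{some }x'\in\mathcal K^+\text{ satisfies }\|z(x')-z_\rho\|\le\delta\bar s\text{ and }W_0(x')\ge e^{t+h}\big\}.$$
By (O1), these sets have at most $J$ components, where $J$ is also independent of $\delta$. By Lemma 4.1(b) and (c), we can fix $\delta$ so small that
$$(-1)^jV(t+h,z)\ge\tfrac12c_j\bar s^{\,p}\qquad\text{if }\|z-z_{\rho_j}\|\le\delta\bar s\text{ and }j\le2J+1.\tag{5.3}$$
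The method is inner, so $\mathcal K^+\subset\mathcal R(t+h)$. Hence $\rho_j\notin\mathcal I$ for even $j\le2J$. To reach a contradiction, we show that eventually $\rho_j\in\mathcal I$ for odd $j\le2J+1$.

Put $\tau_*=t_f-t-h$. Consider the point of $\partial\mathcal R(t_f)$ with $\lambda>0$ and $z=z_{\rho_j}-\tau_*e_1$. Choose $x\in\mathcal R_K$ that maximizes the inner product with its normal up to $o(h^p)$. Then $x$ is within $o(h)$ of that boundary point, and $\Delta(t_f,x)=o(h^p)$.

There is an exact trajectory $x(\tau)$ from $x$ to $\mathcal S$ with $x':=x(\tau_*)\in\mathcal R_{i+1}$. By (4.13),
$$\int_0^{t_f}g_{M(\tau)}\,d\tau=o(h^p),\qquad 0\le\Delta(t+h,x')=o(h^p).\tag{5.4}$$

Let $\Gamma$ be the $\bar s/10$-neighborhood of the segment $\{z_{\rho_j}-\tau e_1:0\le\tau\le t_f\}$. Its points satisfy $\|z\|\le\varepsilon/2$ and $\operatorname{dist}(z,\mathcal C)\ge c\|z\|\ge c\bar s$. We claim that
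$$\|\dot z-e_1\|\le C\bar s^{\,1-k}g_M\qquad\text{on }\Gamma\text{, for all }M\in\mathcal M.\tag{5.5}$$
For $M=M(z^0,q^0)$ with $b=0$, this follows from (4.9) and (4.11). If $b\ne0$, then $z^0\in\mathcal C$, and (4.6) and (4.11) give $g_M\ge c\bar s^{\,k-1}$. For $M\in\mathcal M_2$, the function $g_M$ has a positive lower bound on $\Gamma$. The inequality is preserved under limits and convex combinations, which proves the claim.

Since $p\ge k$, (5.4) and (5.5) show that the trajectory stays in $\Gamma$ up to time $\tau_*$ and that $z(x')=z_{\rho_j}+o(h)$. Lemma 5.1 gives $x'\in\mathcal K^+$. By (5.3) and (5.4),
$$\log W_0(x')=t+h-V(t+h,z(x'))-o(h^p)>t+h .$$
Thus $\rho_j\in\mathcal I$. ∎

### 5.2. Convergence of Heun's method

*Proof of Theorem 3.3(iv).* Let $p=2$. It suffices to consider small $h=\max_ih_i$. Replacing the matrices in (3.2) by $e^{-h_iA}$ changes the discrete sets by $O(h^2)$ and makes them subsets of the exact ones.

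By (4.12), (4.13) and homogeneity, it remains to prove the following. For every $t_i$ and every initial point $x\ne0$, there is a control, constant on each step of the reversed grid, with
$$\int_0^{t_i}g_{M(\tau)}(t_i-\tau,x(\tau))\,d\tau\le Ch^2.\tag{5.6}$$

At the start of each step we choose the minimizer constructed in Proposition 4.3. Once $\|z\|\ge\varepsilon$ at the start of a step, we use the matrix from $\mathcal M_2$ for the remaining time. The direction of $x$ then stays fixed, and $g_M=0$.

Before that time, (4.9) gives $\|\dot z-e_1\|\le\frac14$. Hence $z_1-r$ and $z_1+r$ both increase at rate at least $\frac12$. The times at which $|z_1|\le r$ therefore form an interval, possibly empty. If its length is $\ell$, then $r\ge\ell/4$ throughout this interval.

On a step that misses the interval, the trajectory stays in one of the two cones $\pm z_1>r$. There $\phi$ is linear, and $a$, $b$, $H$ and $F_0$ vanish. By (4.10), $g_M\le C\|d\|^2\le Ch^2$. These steps contribute $O(h^2)$ to (5.6).

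The other steps have total length at most $\ell+2h$. Fix a large constant $C_1$.

*Case 1: $\ell\le C_1h$.* Lipschitz continuity gives $g_M\le Ch$, so the contribution is $O(h^2)$.

*Case 2: $\ell>C_1h$.* Each such step stays in a ball on which $r\ge\ell/8$. By Lemma 4.1 and the homogeneity of $G$, the third derivatives of $V$ and $\psi$ are bounded there by $C/\ell$ almost everywhere. So the gradient of $g_M$ with respect to $(t,z)$ has Lipschitz constant $C/\ell$. At the start of the step, the nonnegative function $g_M$ vanishes, and hence so does its gradient. Thus $g_M\le Ch^2/\ell$ on the step, and the total contribution is again $O(h^2)$. ∎

## 6. Conclusions

For time-invariant linear systems with semialgebraic control sets, the barrier at order two is removed by a better selection of controls. For bilinear systems it can persist for every consistent, stable, tame one-step method. Convexity and strict expansion of the reachable sets do not prevent this, and no finite smoothness of the minimum time function guarantees tame methods of all orders. An extension of the high-order approach of [2] to nonlinear systems therefore needs hypotheses beyond these.

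The control sets constructed here are convex and semialgebraic, but they are specially designed. We do not know whether the barrier at order two for all tame methods also occurs when $U$ is a polytope, or in dimension less than five. The theorem says nothing about methods whose description of a single step grows as $h\to0$, unless they stay close to a tame method in the sense of Corollary 3.5.
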